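# Generic n × n × n tensors with two Hankel factors can be decomposed without iteration up to about 0.38 n² terms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Comon, Sørensen and Tsigaridas reduced tensor decompositions with linearly structured factors to a linear system and rank-1 approximations. Their reduction needs an unfolding whose rank equals the number R of terms, so that R ≤ n for an n × n × n tensor. We remove this requirement for Hankel, Toeplitz and block-Hankel structures, assuming exact data and generic factors. With two Hankel factors and one unstructured factor, an n × n × n tensor is decomposed by linear algebra in polynomial time for 3 ≤ R ≤ (3−√5)n²/2 − 2n, and the result is unique among structured decompositions. For n × n × K tensors with K/n → ∞, the range reaches (1−o(1))n², which is asymptotically optimal. Both bounds follow from one inequality valid at any order. When a single factor is unstructured, this inequality is also necessary for the linearized model to be identifiable.

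## 1. MOTIVATION

Structure in a factor matrix decreases the number of unknowns, and should therefore allow more rank-1 terms to be computed. Comon, Sørensen and Tsigaridas [1, Props. 8–11] gave non-iterative algorithms for factors lying in known linear spaces. For an $I\times J\times K$ tensor whose first two factors lie in spaces of dimensions $\omega(A)$ and $\omega(B)$, their condition is

$$R^2-IJR+\omega(A)\omega(B)-1\le 0. \tag{1}$$

Their proof also needs the third factor to have full column rank, hence $R\le K$. In the cubic format, structure then yields no more terms than the classical matrix pencil method.

Later work treats banded factors [2], Toeplitz, Hankel and circulant factors [3], and convolutive models [4]. The closest to ours is that of Van Eeghem, Sørensen and De Lathauwer [5]. They exploit several block-Hankel factors jointly, and obtain a checkable uniqueness condition and subspace algorithms for underdetermined convolutive systems.

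For generic unstructured $n\times n\times n$ tensors, polynomial-time decomposition is known up to $(2-\varepsilon)n$ terms [6]. For independent random components, it is known up to $n^{3/2}$ terms, apart from logarithms [7]. Spatial smoothing reaches order $n^2$ with a Vandermonde factor [8], but this nonlinear structure makes every column a geometric sequence. We know of no earlier polynomial-time guarantee for generic Hankel factors in this format with a superlinear number of terms.

Our main result is Proposition 9. For two generic Hankel or Toeplitz factors, a generic third factor, $R\ge3$ and $K\ge2$, it replaces both (1) and $R\le K$ by

$$R+\nu\le (I-\nu)_+(J-\nu)_+,\qquad \nu=\left\lceil \frac{R-1}{K-1}\right\rceil, \tag{2}$$

where $x_+=\max(x,0)$. A $20\times20\times20$ tensor may thus have 136 terms instead of 20. The proposition covers block-Hankel factors and tensors of any order. Proposition 11 shows that (2) is the exact limit of the linearization used in [1]. With three generic Hankel factors, Proposition 10 reaches $3n-O(\sqrt n)$ terms. Arbitrary linear structures, which [1] allows, are not covered.

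The method shifts all Hankel modes simultaneously. Each shift supplies $K$ new slices but only one new rank-1 term. The shifts are borrowed from spatial smoothing [8]. Recovering a filter from a subspace attached to its Sylvester matrix is classical in blind identification [9], and rank tests of the same kind as Proposition 8 appear in [5] and in behavioral system theory [10]. Our contribution is the generic range obtained from these ideas, and its sharpness.

## 2. NOTATION

We work over $\mathbb C$, with exact data and exact arithmetic. Matrix SVDs and eigenvalue decompositions count as non-iterative operations. A property is *generic* if it holds outside a proper algebraic subset of the parameter space. Row and column indices start at 0. The symbols $\otimes$ and $\odot$ denote the Kronecker and column-wise Kronecker products.

Consider a sum of $R$ rank-1 tensors of order $d$. Single out $m$ factors $\mathbf A^{(1)},\dots,\mathbf A^{(m)}$, with $1\le m<d$. Let $\mathbf C$, of size $K\times R$, be the $\odot$-product of the remaining factors. The corresponding unfolding is

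$$\mathbf T=\big(\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(m)}\big)\mathbf C^{\mathsf T}. \tag{3}$$

We write $R=PQ$ and label the columns by pairs $(q,p)$ in lexicographic order, with $q<Q$ and $p<P$.

Let $\mathbf u_0,\dots,\mathbf u_{P-1}$ be the standard basis of $\mathbb C^P$. For $L\ge0$, let $V_L$ be the space of polynomial vectors in $\mathbb C[z]^P$ of degree less than $Q+L$, with basis $z^t\mathbf u_p$. Its dimension is

$$N(L)=R+PL.$$

Row $k$ of $\mathbf C$ is identified with $\mathbf c_k=\sum_{q,p}C_{k,(q,p)}z^q\mathbf u_p\in V_0$.

## 3. BLOCK-HANKEL TENSOR DECOMPOSITION

**Definition 1** *Equation (3) is a block-Hankel decomposition if each $\mathbf A^{(\mu)}$ consists of $n_\mu\times Q$ blocks of size $e_\mu\times P$, and its block $(i,q)$ is a matrix $\boldsymbol\alpha^{(\mu)}_{i+q}$ depending only on $i+q$. It is essentially unique if every other block-Hankel decomposition with these sizes has factors*

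$$\mathbf A^{(\mu)}(\mathbf I\otimes\boldsymbol\Pi\boldsymbol\Lambda_\mu),\qquad \mathbf C(\mathbf I\otimes\boldsymbol\Pi\boldsymbol\Lambda_0),$$

*where $\boldsymbol\Pi$ is a $P\times P$ permutation matrix and $\boldsymbol\Lambda_0,\dots,\boldsymbol\Lambda_m$ are diagonal with product $\mathbf I$.*

Ordinary Hankel factors correspond to $P=e_\mu=1$. Toeplitz and block-Toeplitz factors are included by reversing the order of the block rows.

**Definition 2** *For $0\le L<\min_\mu n_\mu$, let $\mathbf A_L^{(\mu)}$ be the block-Hankel matrix with the same generators $\boldsymbol\alpha^{(\mu)}_t$, but with $n_\mu-L$ block rows and $Q+L$ block columns. For $0\le s\le L$, let $\mathbf T_{L,s}$ consist of the rows of $\mathbf T$ whose block indices satisfy $s\le i_\mu<s+n_\mu-L$ for all $\mu$. Set*

$$\mathbf X_L=\mathbf A_L^{(1)}\odot\cdots\odot\mathbf A_L^{(m)},\qquad \mathbf H_L=[\mathbf T_{L,0},\dots,\mathbf T_{L,L}].$$

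*For any $L\ge0$, the Sylvester matrix $\mathbf S_L(\mathbf C)$ is the $N(L)\times K(L+1)$ matrix whose column $(s,k)$ is $z^s\mathbf c_k\in V_L$.*

The matrix $\mathbf H_L$ is read directly from the tensor. Both $\mathbf X_L$ and $\mathbf H_L$ have

$$D(L)=\prod_{\mu=1}^m e_\mu(n_\mu-L)_+$$

rows. For $L\ge\min_\mu n_\mu$ they are taken to be empty.

**Lemma 3** *We have $\mathbf H_L=\mathbf X_L\mathbf S_L(\mathbf C)$.*

*Proof.* Take the row with block indices $i_\mu$ and indices $f_\mu$ inside the blocks. In column $(s,k)$, both sides equal

$$\sum_{q,p}C_{k,(q,p)}\prod_\mu \boldsymbol\alpha^{(\mu)}_{i_\mu+s+q}[f_\mu,p].\qquad\square$$

We identify $\ker\mathbf S_L(\mathbf C)$ with the set of $\mathbf w\in\mathbb C[z]^K$ of degree at most $L$ such that $\sum_k w_k\mathbf c_k=0$. The next lemma recovers $\mathbf C$ from this kernel.

**Lemma 4** *Let $L\ge1$, and let $\mathbf S_{L-1}(\mathbf C)$ be surjective. Then $\mathbf S_L(\mathbf C)$ is surjective. Moreover, scalar polynomials $y_0,\dots,y_{K-1}$ of degree less than $Q$ satisfy*

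$$\sum_k w_ky_k=0\quad\text{for all }\mathbf w\in\ker\mathbf S_L(\mathbf C) \tag{4}$$

*if and only if $y_k=\mathbf g^{\mathsf T}\mathbf c_k$ for all $k$, for some constant $\mathbf g\in\mathbb C^P$. This $\mathbf g$ is unique.*

*Proof.* The first claim follows from $V_L=V_{L-1}+zV_{L-1}$. The "if" part is immediate.

If (4) holds, there is a linear map $M$ from $V_L$ to the scalar polynomials of degree less than $Q+L$ such that $M(z^s\mathbf c_k)=z^sy_k$ for $s\le L$. The vectors $z^s\mathbf c_k$ with $s<L$ span $V_{L-1}$. Hence $M(z\mathbf f)=zM(\mathbf f)$ for every $\mathbf f\in V_{L-1}$, and so

$$M(z^t\mathbf u_p)=z^tM(\mathbf u_p),\qquad 0\le t\le Q+L-1.$$

At $t=Q+L-1$, the degree bound forces $M(\mathbf u_p)$ to be a constant $g_p$. Thus $y_k=M(\mathbf c_k)=\mathbf g^{\mathsf T}\mathbf c_k$.

Finally, if $\mathbf g^{\mathsf T}\mathbf c_k=0$ for all $k$, then $\mathbf g^{\mathsf T}$ annihilates $V_L$, so $\mathbf g=0$. $\square$

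We now show that both matrices in Lemma 3 generically have maximal rank. The first proof combines Bluestein's chirp identity with the Vandermonde specialization of [11].

**Lemma 5** *For generic generators, $\mathbf X_L$ has rank $\min\{D(L),N(L)\}$.*

*Proof.* One example suffices, and we may assume $D(L)>0$. Put $D_\mu=\prod_{\lambda>\mu}e_\lambda(n_\lambda-L)$, and choose $\tau_\mu>0$ with $\tau_\mu^{2e_\mu}=2^{D_\mu}$. Take

$$\boldsymbol\alpha^{(\mu)}_t[f,p]=\tau_\mu^{(f+e_\mu(t+p(Q+L)))^2}.$$

Number the rows of $\mathbf A^{(\mu)}_L$ by $j_\mu=e_\mu i+f$, and its columns by $r=q+p(Q+L)$. Its entries are

$$\tau_\mu^{(j_\mu+e_\mu r)^2}=\tau_\mu^{j_\mu^2}\;2^{D_\mu j_\mu r}\;\tau_\mu^{e_\mu^2r^2}.$$

The integer $j=\sum_\mu D_\mu j_\mu$ runs once through $0,\dots,D(L)-1$. Up to nonzero row and column scalings, $\mathbf X_L$ is therefore the Vandermonde matrix $(2^{jr})$, whose nodes $2^r$ are distinct. $\square$

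For an unstructured $\mathbf C$, the following lemma is known [12]. Our proof also applies when $\mathbf C$ is a $\odot$-product, as required at higher orders.

**Lemma 6** *Let $Q\ge2$ and $L\ge0$. If the remaining $d-m$ factors are generic, then $\mathbf S_L(\mathbf C)$ has rank $\min\{K(L+1),N(L)\}$.*

*Proof.* Again one example suffices. Give the row $z^t\mathbf u_p$ the position $p(Q+L)+t$. The rows then form $P$ consecutive segments of length $Q+L$. Assign to $k$ the interval of $L+1$ positions starting at $k(L+1)$. It meets at most two segments. Define $\mathbf c_k$ as follows.

- (a) If the interval lies in segment $p$ and starts at degree $t$, then $t\le Q-1$. Put $\mathbf c_k=z^t\mathbf u_p$.
- (b) If it contains exactly the last $v$ positions of segment $p$, with $1\le v\le L$, put $\mathbf c_k=z^{Q-1}\mathbf u_p+\mathbf u_{p+1}$, where $\mathbf u_P=0$.
- (c) If it lies beyond the last segment, put $\mathbf c_k=0$.

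In case (a), the shifts of $\mathbf c_k$ match the rows of the interval one to one. In case (b), match the shifts $s=L+1-v,\dots,L$ with the last $v$ rows of segment $p$. If segment $p+1$ exists, match the shifts $s=0,\dots,L-v$ with its first rows. Altogether, $\min\{K(L+1),N(L)\}$ rows are matched to distinct columns through entries equal to 1.

Every column has at most two nonzero entries. When it has two, it links row $z^t\mathbf u_p$ to row $z^{t-Q+1}\mathbf u_{p+1}$. Each row has at most one link to the preceding segment, so the bipartite graph of nonzero entries has no cycle. The matched square submatrix thus has exactly one perfect matching, and its determinant is $\pm1$.

Since the intervals are disjoint and $Q\ge2$, no monomial $z^t\mathbf u_p$ occurs in two of the $\mathbf c_k$. Each column of $\mathbf C$ is therefore zero or a coordinate vector. Such a column is a Kronecker product, so this $\mathbf C$ is admissible. $\square$

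When $P>1$, we shall also use a result of Johnston, Lovitz and Vijayaraghavan [13, Thm. 2, in degree two].

**Lemma 7** *Let $\mathcal X\subset\mathbb C^h$ be an irreducible cone that spans $\mathbb C^h$ and is cut out by $b$ linearly independent homogeneous quadrics. If $P\le b/h$, the span of $P$ generic points of $\mathcal X$ meets $\mathcal X$ only in their multiples. These points can be computed, up to scale and in polynomial time, from any basis of the span, by linear systems and eigenvalue decompositions.*

## 4. NON-ITERATIVE SOLUTIONS BEYOND THE UNFOLDING RANK

We begin with a deterministic statement. The factors may carry any additional structure, and condition (5) can be tested on the data.

**Proposition 8** *Let $\mathbf T$ admit a block-Hankel decomposition (3). Assume that, for some $L\ge1$,*

$$\operatorname{rank}\mathbf H_{L-1}=N(L-1),\qquad \operatorname{rank}\mathbf H_L=N(L). \tag{5}$$

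*If $P>1$, assume also that the only rank-1 tensors of order $m$ in the span of the first $P$ columns of $\mathbf X_{L-1}$ are multiples of these columns.*

*Then the decomposition is essentially unique, and none exists with the same block sizes and a smaller $Q$. It is computed by polynomially many linear systems and exact rank-1 factorizations, all of polynomial size. If $P>1$, the rank-1 tensors in the above span must also be extracted.*

*Proof.* By (5) and Lemma 3, $\mathbf X_{L-1}$ and $\mathbf X_L$ are injective, and both Sylvester matrices are surjective. In particular, $\ker\mathbf H_L=\ker\mathbf S_L(\mathbf C)$.

*Step 1.* Compute a basis of $\ker\mathbf H_L$, and solve the linear system (4). By Lemma 4, its solution space has dimension $P$. Stacking a basis of solutions gives $\hat{\mathbf c}_k=\mathbf G\mathbf c_k$, for an unknown invertible constant matrix $\mathbf G$.

*Step 2.* Solve $\hat{\mathbf X}\,\mathbf S_{L-1}(\hat{\mathbf C})=\mathbf H_{L-1}$. The matrix $\mathbf S_{L-1}(\hat{\mathbf C})=(\mathbf I\otimes\mathbf G)\mathbf S_{L-1}(\mathbf C)$ is surjective. The unique solution is therefore

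$$\hat{\mathbf X}=\mathbf X_{L-1}(\mathbf I\otimes\mathbf G^{-1}).$$

*Step 3.* If $P>1$, extract the $P$ rank-1 tensors in the span of the first $P$ columns of $\hat{\mathbf X}$. Their coordinates in these columns form a matrix $\mathbf F=\mathbf G\boldsymbol\Pi\boldsymbol\Lambda$, with $\boldsymbol\Pi$ a permutation and $\boldsymbol\Lambda$ invertible and diagonal. Replace $\hat{\mathbf X}$ by $\hat{\mathbf X}(\mathbf I\otimes\mathbf F)$, and $\hat{\mathbf c}_k$ by $\mathbf F^{-1}\hat{\mathbf c}_k$. If $P=1$, nothing needs to be done. We now have $\mathbf X_{L-1}$ and $\mathbf C$ up to the indeterminacies of Definition 1.

*Step 4.* Factor each column of $\hat{\mathbf X}$ as a rank-1 tensor, for instance by SVDs of its unfoldings. This gives every column of every $\mathbf A^{(\mu)}_{L-1}$ up to a scalar.

Columns $(t,p)$ and $(t+1,p)$ of that matrix overlap in column $(t+1,p)$ of $\mathbf A_L^{(\mu)}$. The overlap is nonzero because $\mathbf X_L$ is injective, so it fixes the ratio of the two scalars. All generators are thus determined, up to one scalar for each pair $(\mu,p)$. Choose these scalars so that the columns $(0,p)$ of $\hat{\mathbf X}$ are reproduced. This recovers (3). If $d-m>1$, rank-1 factorizations of the columns of $\mathbf C$ give the remaining factors.

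Since $N(L)\le D(L)\le D(0)$, all sizes are polynomial in the size of the tensor.

For uniqueness, take another block-Hankel decomposition with the same sizes. Condition (5) concerns only $\mathbf T$, so Steps 1 and 2 apply to it with the same $\hat{\mathbf C}$ and $\hat{\mathbf X}$, and with some invertible $\mathbf G'$. The first $P$ columns of its matrix $\mathbf X'_{L-1}$ are independent rank-1 tensors in the span considered above. Hence $\mathbf G'$ equals $\mathbf G$ up to permutation and scaling of columns, and Step 4 gives essential uniqueness. Lastly, $Q'<Q$ block columns would give $\operatorname{rank}\mathbf H_L\le P(Q'+L)<N(L)$. $\square$

We can now state the main result.

**Proposition 9** *Consider a block-Hankel decomposition (3) with $Q\ge3$ and $K>P$, where either $P=1$ or $m\ge2$. Suppose that*

$$R+P\nu\le\prod_{\mu=1}^m e_\mu(n_\mu-\nu)_+,\qquad\text{where}\quad \nu=\left\lceil\frac{R-P}{K-P}\right\rceil. \tag{6}$$

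*Then, for generic generators and generic remaining factors, the decomposition is essentially unique, and is computed non-iteratively in polynomial time. If $P=1$, linear systems and rank-1 factorizations suffice.*

*Proof.* We have $\nu\ge1$ and $K\nu\ge N(\nu-1)$. By Lemmas 6 and 4, $\mathbf S_{\nu-1}(\mathbf C)$ and $\mathbf S_\nu(\mathbf C)$ are surjective. Condition (6) reads $N(\nu)\le D(\nu)$, and implies $N(\nu-1)\le D(\nu-1)$. By Lemma 5, $\mathbf X_{\nu-1}$ and $\mathbf X_\nu$ are injective. Thus (5) holds with $L=\nu$, and Proposition 8 settles the case $P=1$.

Now let $P>1$, so that $m\ge2$. Put $J_\mu=e_\mu(n_\mu-\nu+1)$ and $J'=J_2\cdots J_m$. The first $P$ columns of $\mathbf X_{\nu-1}$ depend on disjoint sets of parameters. They are generic rank-1 tensors of format $J_1\times\cdots\times J_m$.

The cone of rank-1 tensors is irreducible, spans the space, and is cut out by the quadrics vanishing on it. These include the $\binom{J_1}2\binom{J'}2$ independent $2\times2$ minors of the first unfolding. In Lemma 7 we therefore have

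$$\frac bh\ge\frac{(J_1-1)(J'-1)}4\ge\frac{D(\nu)}4\ge\frac{P(Q+\nu)}4\ge P.$$

That lemma supplies both the extra hypothesis of Proposition 8 and the extraction in Step 3. $\square$

Since $N$ increases and $D$ does not, (6) holds exactly when some integer $L\ge1$ satisfies

$$R\le\min\{P+(K-P)L,\ D(L)-PL\}. \tag{7}$$

If the third factor is Hankel too, Lemma 6 no longer applies, but the shifts still increase the range.

**Proposition 10** *Let an $I\times J\times K$ tensor, $K\ge3$, have three generic Hankel factors with $R$ columns. Suppose that some integer $L\ge1$ satisfies*

$$R\le\min\{K+2L-2,\ (I-L)_+(J-L)_+-L\}. \tag{8}$$

*Then the decomposition is essentially unique, and is computed in polynomial time by linear systems and matrix rank-1 factorizations.*

*Proof.* Apply Proposition 8 with $m=2$ and $P=1$. By Lemmas 4 and 5, it suffices to show that $\mathbf S_{L-1}(\mathbf C)$ is surjective. Write $C_{kr}=\gamma_{k+r}$. Then

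$$z\,c_{k+1}-c_k=\gamma_{k+R}z^R-\gamma_k.$$

For $k=0,1$, these two polynomials are generically independent. The range of $\mathbf S_{L-1}(\mathbf C)$ thus contains $z^s$ and $z^{R+s}$ for $0\le s\le L-2$.

The remaining degrees, if any, are $L-1\le t\le R-1$. For those, the coefficient of $z^t$ in $z^sc_k$ is $\gamma_{t+k-s}$, and $k-s$ takes $K+L-1$ consecutive values. We obtain a generic Hankel matrix with $R-L+1$ rows and $K+L-1$ columns. It has full row rank by (8) and Lemma 5. $\square$

## 5. THE EXACT LIMIT OF LINEARIZATION

The linear systems of [1] treat each product of structure parameters as an independent unknown. This replaces (3) by the *linearized model*

$$\mathbf T=\mathbf X'\mathbf C'^{\mathsf T},\qquad \mathbf X'\in\mathcal L, \tag{9}$$

where $\mathcal L$ is the linear span of all products $\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(m)}$ of block-Hankel matrices of the given sizes.

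Distinct monomials are linearly independent. Hence $\mathcal L$ consists of all matrices whose entries depend only on $(i_1+q,\dots,i_m+q)$, on the inner indices $f_\mu$, and on $p$. The definition of $\mathbf X_L$ and Lemma 3 extend to $\mathcal L$ by linearity.

The substitution $\mathbf c_k\mapsto\mathbf G\mathbf c_k$, with $\mathbf G$ constant and invertible, can always be absorbed in $\mathbf X'$. We call (9) *identifiable* if it determines $\mathbf C$ up to this substitution.

**Proposition 11** *Let $d=m+1$, $Q\ge2$ and $K>P$. For generic generators and a generic $\mathbf C$, model (9) is identifiable if and only if (6) holds.*

*Proof.* Suppose that (6) holds. As in Proposition 9, $\mathbf S_{\nu-1}(\mathbf C)$ is surjective and $\mathbf H_\nu$ has rank $N(\nu)$. For any solution of (9), Lemma 3 shows that $\mathbf S_\nu(\mathbf C')$ is surjective, with kernel $\ker\mathbf H_\nu=\ker\mathbf S_\nu(\mathbf C)$. Lemma 4 gives $\mathbf c'_k=\mathbf G\mathbf c_k$, and surjectivity makes $\mathbf G$ invertible.

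Suppose now that $D(\nu)<N(\nu)$. By Lemma 6, $\mathbf S_{\nu-1}(\mathbf C')$ and $\mathbf S_\nu(\mathbf C')$ are surjective for all $\mathbf C'$ near $\mathbf C$. We first show that such a $\mathbf C'$ occurs in a solution of (9) whenever

$$\ker\mathbf S_{\nu-1}(\mathbf C')=\ker\mathbf S_{\nu-1}(\mathbf C),\qquad \ker\mathbf S_\nu(\mathbf C')\subset\ker\mathbf H_\nu. \tag{10}$$

Partition the rows of $\mathbf T$ into diagonals. A diagonal is a maximal sequence of rows with fixed inner indices and block indices $(i_1+j,\dots,i_m+j)$, $0\le j\le h$. Write its entries as $y_{jk}$. Different diagonals involve disjoint free parameters of $\mathcal L$. Thus (9) is solvable for $\mathbf X'$ exactly when each diagonal has the form

$$y_{jk}=\varphi(z^j\mathbf c'_k)$$

for some linear form $\varphi$ on $V_h$. Equivalently, each diagonal must lie in the row space of $\mathbf S_h(\mathbf C')$.

If $h<\nu$, this row space is a truncation of that of $\mathbf S_{\nu-1}(\mathbf C')$. By (10), it is the same for $\mathbf C'$ and $\mathbf C$, so it contains the diagonal.

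If $h\ge\nu$, every window $j,\dots,j+\nu$ of the diagonal is a row of $\mathbf H_\nu$. By (10), it is represented by a linear form $\varphi_j$ on $z^jV_\nu$. The forms $\varphi_j$ and $\varphi_{j+1}$ agree on the vectors $z^{j+1+s}\mathbf c'_k$ with $0\le s<\nu$. These vectors span their common domain $z^{j+1}V_{\nu-1}$. The forms therefore glue to the required $\varphi$.

It remains to count the solutions of (10). Put $W=\ker\mathbf S_{\nu-1}(\mathbf C)$. Its dimension is

$$\kappa=(K-P)\nu-(R-P),\qquad 0\le\kappa<K-P.$$

We have $W\cap zW=0$. This is clear if $\nu=1$. Otherwise, a nonzero element of the intersection would give a nonzero vector in $\ker\mathbf S_{\nu-2}(\mathbf C)$. Lemma 6 excludes this, since $K(\nu-1)<N(\nu-2)$.

Near $\mathbf C$, the first condition in (10) is equivalent to $W\subset\ker\mathbf S_{\nu-1}(\mathbf C')$. This inclusion defines a linear space $Z$ of matrices $\mathbf C'$, with

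$$\dim Z\ge KR-\kappa N(\nu-1).$$

For $\mathbf C'\in Z$ near $\mathbf C$, the kernel of $\mathbf S_\nu(\mathbf C')$ has constant dimension $\kappa+K-P$. It contains the fixed space $W\oplus zW$, which $\mathbf H_\nu$ annihilates. A complement has dimension $\rho=K-P-\kappa\ge1$, and can be given a basis depending holomorphically on $\mathbf C'$.

The second condition in (10) thus amounts to $\rho D(\nu)$ holomorphic equations on $Z$, all satisfied at $\mathbf C$. Each equation lowers the local dimension by at most one. The solution set therefore has dimension at $\mathbf C$ at least

$$KR-\kappa N(\nu-1)-\rho D(\nu)=P^2+\rho\,\big(N(\nu)-D(\nu)\big)>P^2.$$

The substitutions by $\mathbf G$ account for only $P^2$ dimensions, so (9) is not identifiable. $\square$

## 6. EXAMPLES

In this section $P=e_\mu=1$, $R\ge3$, and all parameters are generic.

### 6.1. One Hankel factor

For a Hankel factor of size $n\times R$, the condition of [1, Prop. 8] factors as $(R-1)(R+2-n)\le0$. This is (6) with $m=1$ and $\nu=1$, that is, with $R\le K$. For any $K\ge2$, condition (6) reads $R+2\nu\le n$. This case is the familiar setting of blind multichannel identification [4, 9].

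### 6.2. Two Hankel factors

Consider the format $n\times n\times K$, with the third factor unstructured. The method of [1] requires $R\le K$, and (1) forces $R<n^2/2$. No method can reach $R\ge n^2$: by Lemma 5, any generic pair of Hankel factors then fits the tensor.

Take $K=n$, and let $\theta=(3-\sqrt5)/2\approx0.382$, so that $(1-\theta)^2=\theta$. With $L=\lfloor\theta n\rfloor$,

$$1+(n-1)L\ge\theta n^2-2n,\qquad (n-L)^2-L\ge\theta n^2-n.$$

By (7), every $R\le\theta n^2-2n$ is covered. The order of growth is optimal.

For any $K\ge2$, the choice $L=\lceil n^2/(K-1)\rceil$ in (7) covers

$$R\le n^2-(2n+1)\left\lceil\frac{n^2}{K-1}\right\rceil.$$

This is $(1-o(1))n^2$ when $n\to\infty$ and $K/n\to\infty$. In that regime, the leading constant is optimal as well.

### 6.3. Three Hankel factors

In the format $n\times n\times n$ with $n\ge6$, take $L=n-\lceil2\sqrt n\rceil$. Condition (8) holds for all $R\le3n-2\lceil2\sqrt n\rceil-2$, because then $R+L\le4n\le(n-L)^2$.

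The table gives the largest $R$ allowed by each condition in the cubic format.

| $n$ | 10 | 20 | 50 | 100 |
|---|---|---|---|---|
| Unfolding rank, which limits [1] | 10 | 20 | 50 | 100 |
| Three Hankel factors, (8) | 18 | 42 | 122 | 260 |
| Two Hankel factors, (2) | 32 | 136 | 932 | 3763 |

### 6.4. Higher odd orders

Fix $m\ge2$, and consider a tensor of order $2m-1$ with all dimensions equal to $n$. Let $m$ factors be Hankel and the others unstructured, so that $K=n^{m-1}$. Let $\theta_m\in(0,1)$ solve $(1-\theta_m)^m=\theta_m$. Taking $L=\lfloor\theta_mn\rfloor$ in (7) covers $R\le(\theta_m-o(1))n^m$, whereas every unfolding has rank at most $n^{m-1}$.

## 7. CONCLUDING REMARKS

Two generic Hankel factors and one generic unstructured factor allow a cubic tensor with a quadratic number of terms to be decomposed by linear algebra. The uniqueness proved here is among structured decompositions, and we do not claim that $R$ is the unconstrained tensor rank.

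Proposition 11 limits the linearized model only. An algorithm that keeps the multiplicative relations between the unknowns might go beyond $0.382\,n^2$ in the cubic format. We leave this question open, as well as the sensitivity to noise.
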